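# How Far the Gap Can Be Bridged: The Tightest Robust Loss with Standard Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of adversarially robust generalization often replace the robust loss by a certificate, that is, a surrogate that upper-bounds it. Some loose certificates have the Rademacher complexity of the clean loss. We determine how tight a certificate can be while keeping this property. The setting is $\ell_\infty$ attacks on ReLU networks of any depth whose neurons have bounded $\ell_1$ norm.

The threshold is the *lifted relaxation*, the largest adversarial output over all ways of widening a network by splitting its units. With one hidden layer, it equals the optimal single-neuron convex relaxation from neural network verification. We construct certificates arbitrarily close to this threshold with complexity $\mathcal O(\sqrt{\ln(2d)/n})$. Conversely, suppose a certificate beats the threshold on one instance, and keeps that advantage on widenings that preserve the true robust value. Then it has no such bound, regardless of its running time. With one hidden layer, no bound polylogarithmic in the network size holds either. In this sense the convex relaxation barrier is a statistical barrier.

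## 1 Introduction

A deep network can be robust on its training set and much less robust on test data. Khim and Loh (2018) and Yin et al. (2019) bounded this gap by the adversarial Rademacher complexity (ARC), the Rademacher complexity of the robust loss. A central goal since then has been to obtain bounds that *match* those for the clean loss.

Xiao et al. (2024) organize this literature around three requirements: deep networks, the exact robust loss, and a matching bound. Each type of earlier analysis gives up one of them.

**Table 1.** Analyses of robust generalization through Rademacher complexity.

| Type | Work | Networks | Loss | Matching |
|---|---|---|---|---|
| I | Khim and Loh (2018); Yin et al. (2019); Awasthi et al. (2020) | Linear | Exact | Yes |
| II | Khim and Loh (2018); Yin et al. (2019) | Deep; two-layer | Tree; SDP | Yes |
| III | Mustafa et al. (2022); Xiao et al. (2026) | Deep | Exact | No |
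| | Xiao et al. (2024) | Deep, bounded $\ell_1$ norm per *layer* | Exact | Yes |
| | **Theorem 2** | Deep, bounded $\ell_1$ norm per *neuron* | Lifted relaxation $+\,\eta$ | Yes |
| | **Theorems 1 and 3** | Same | Any stably tighter certificate | Impossible |

**Type (I): Closed-Form Attacks.** For linear predictors the optimal attack is explicit, so the usual tools apply.

**Type (II): Surrogate Losses.** The tree transform and a semidefinite (SDP) surrogate remove the maximization. They admit matching bounds, but can be far above the robust loss.

**Type (III): Size-Dependent Bounds.** Covering the weights or the attack set handles the exact loss, at a polynomial cost in width or dimension.

Xiao et al. (2024) obtain all three properties when each weight matrix has bounded entrywise $\ell_1$ norm. That norm grows when neurons are duplicated. The norm naturally paired with $\ell_\infty$ attacks is the $\ell_\infty$ operator norm, the largest $\ell_1$ norm of a single neuron. Under this weaker constraint the standard complexity is still $\mathcal O(\sqrt{\ln(2d)/n})$ at every width (Bartlett, 1998; Golowich et al., 2018).

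For this class we treat "exact or surrogate" as a matter of degree, and ask: *how close to the robust loss can a surrogate be and still have a matching bound?*

### 1.1 Main Result

Fix a depth $L\ge2$ and a radius $\varepsilon>0$, and let $\sigma(t)=\max(t,0)$. A hidden unit $u$ computes $\sigma(\sum_v w_{uv}z_v+b_u)$ from the preceding layer. The scalar output unit $o$ is affine. For $s\ge1$ and $B\ge\varepsilon$, let $\mathcal F(s,B)$ consist of the networks with input dimension $d$ and width at most $m$ such that
$$\sum_v|w_{uv}|\le s,\qquad |b_u|\le B\qquad\text{for every hidden or output unit }u.$$

The robust value is $\mathrm{Adv}(f,x)=\max_{\|\delta\|_\infty\le\varepsilon}f(x+\delta)$. An example with label $y\in\{\pm1\}$ is robustly classified exactly when $\mathrm{Adv}(-yf,x)<0$.

A *certificate* is any function $\mathsf C$ of a network and an input with $\mathsf C\ge\mathrm{Adv}$. For a sample $\mathcal S=(x_1,\dots,x_n)$ in $[-B,B]^d$ and independent uniform signs $\xi_i$, put
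$$\mathcal R_{\mathcal S}(\mathsf C)=\mathbb E_\xi\sup_{f\in\mathcal F(s,B)}\frac1n\sum_{i=1}^n\xi_i\,\mathsf C(f,x_i).$$
We call $\mathsf C$ *matching* if, for every $s,B$, there is a constant $K$ such that $\mathcal R_{\mathcal S}(\mathsf C)\le K\sqrt{\ln(2dm)/n}$ for all $d,m,\mathcal S$.

**Definition 1 (Lifted Relaxation).** A *clone* of $(f,x)$ replaces every input and hidden unit by finitely many replicas. The output has one replica. Replicas inherit biases and input values. Replica $u'$ of $u$ has weight $w_{uv}P_{uv}(u',v')$ on replica $v'$ of $v$. Each matrix $P_{uv}$ must be *balanced*: it is nonnegative, its rows sum to one, and its column sums are equal. We define
$$\mathrm{Lift}(f,x)=\sup\{\mathrm{Adv}(g,x'):(g,x')\text{ is a clone of }(f,x)\}.$$

Cloning preserves the clean output and the norm $s$. It can help the attacker, who may perturb different replicas differently.

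Tightness cannot be measured on one network alone, since a certificate could store the exact answer for that network. We therefore measure it on equivalent instances. Call a first-layer neuron *idle* if it is zero throughout the attack box. A later hidden unit is idle if all its nonzero weights come from idle units. Interval arithmetic detects that these units are constant.

**Definition 2 (Faithful Copy).** A pair $(g,x')$ is an *$\eta$-copy* of $(f,x)$ if it becomes a clone of $(f,x)$ when some idle units and some input coordinates are frozen at their clean values and absorbed into biases. Each remaining neuron must have total absolute weight at most $\eta$ on the frozen coordinates. The copy is *faithful* if $\mathrm{Adv}(g,x')\le\mathrm{Adv}(f,x)+\eta$. The *stable value* of a certificate is
$$\overline{\mathsf C}(f,x)=\inf_{\eta>0}\ \sup\{\mathsf C(g,x'):(g,x')\text{ is a faithful }\eta\text{-copy of }(f,x)\}.$$

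The exact loss loses nothing under this definition: $\overline{\mathrm{Adv}}=\mathrm{Adv}$.

**Theorem 1 (The Threshold).** *For every depth-$L$ network $f$ and every input $x$,*
$$\inf_{\mathsf C\ \mathrm{matching}}\overline{\mathsf C}(f,x)=\mathrm{Lift}(f,x).$$
*For $L=2$, $\mathrm{Lift}$ equals the optimal single-neuron convex relaxation. In that case the identity also holds if matching bounds are weakened to the form $K\ln^K(2dmn)/\sqrt n$.*

The two directions have the following quantitative forms.

**Theorem 2 (Reaching the Threshold).** *For every $\eta>0$ there is a certificate with $\mathrm{Lift}\le\mathsf C_\eta\le\mathrm{Lift}+\eta$ such that, for all $s,B$ and with $\Lambda=L(1+\varepsilon s^L/\eta)$,*
$$\mathcal R_{\mathcal S}(\mathsf C_\eta)\le e^{\mathcal O(\Lambda^3)}\,Bs^L\sqrt{\frac{\ln(2d)}{n}}.$$
*Here $d$ can be replaced by one plus the number of coordinates that vary on $\mathcal S$. Computing $\mathsf C_\eta$ takes $\mathcal O(\Lambda^5)$ arithmetic operations per weight.*

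**Theorem 3 (Every Relaxation Gap Yields Shattering).** *For every $(f,x)$ and $\eta>0$ there are $s,B$ with the following property. For infinitely many $n$, there are points $x_1,\dots,x_n\in[-B,B]^d$ and networks $g_A\in\mathcal F(s,B)$, $A\subseteq[n]$, such that every $(g_A,x_i)$ is an $\eta$-copy of $(f,x)$ and*
$$\mathrm{Adv}(g_A,x_i)\ \begin{cases}\ge\mathrm{Lift}(f,x)-\eta,& i\in A,\\ \le\mathrm{Adv}(f,x)+\eta,& i\notin A.\end{cases}$$
*Any one of the following can be required, with implied constants independent of $n$:*

*(a) $\ln(dm)=\mathcal O(n/\ln n)$;*

*(b) only $\mathcal O(\ln n)$ coordinates vary on the sample;*

*(c) if $L=2$, then $\ln(dm)=\mathcal O(\ln^C n)$ for an absolute constant $C$.*

### 1.2 Technical Overview

For Theorem 2, we summarize an attack on a clone by the distribution of values over the replicas of each unit. This turns $\mathrm{Lift}$ into a linear program. After its constraints are weighted by path weights, its total coefficient mass does not depend on the network size. A bounded number of primal-dual steps therefore solves it approximately, and each step multiplies Rademacher complexity by a constant.

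For Theorem 3, the data point chooses the wiring of a clone by making some neurons idle. At points of $A$, the active wiring conserves a hidden label on the replicas, and the attacker uses that label to coordinate. At other points, the wiring mixes the replicas, and cloning gives no advantage. We call this device a *switch*. A long-code construction gives switches for every finite group. For one hidden layer cyclic groups suffice, and we build much smaller switches from catalytic computation and expander codes.

## 2 Complexity in Standard Settings and Main Challenge for Certificates

### 2.1 Preliminaries

We write $\mathcal R(\mathcal A)$ for the Rademacher complexity of a function class $\mathcal A$ on the fixed sample. The letter $C$ denotes absolute constants. We use three properties of clones of a network with row norms at most $s$.

**Equal Replica Counts.** Split replicas further, dividing their outgoing weights evenly. This gives every input and hidden unit the same number of replicas without decreasing $\mathrm{Adv}$. The matrices between these units are then doubly stochastic.

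**Diagonal Inputs.** If all replicas of each input coordinate have the same value, the clone computes $f$ at that input.

**Average Lipschitz Property.** Suppose that, for each input coordinate, the mean absolute change over its replicas is at most $e$. Balance and induction on layers show that the output changes by at most $s^Le$.

### 2.2 Rademacher Bounds in Standard Settings

Let $\mathcal A$ be a symmetric class containing zero. Let $\mathcal A^+$ be the symmetric convex hull of all functions $g+h$, $\max(g,h)$ and, when $|g|,|h|\le1$, $gh$, where $g,h\in\mathcal A$. Then
$$\mathcal A\subseteq\mathcal A^+,\qquad \mathcal R(\mathcal A^+)\le C\,\mathcal R(\mathcal A).\tag{1}$$
This follows from subadditivity, invariance under convex hulls, and the contraction inequality (Mohri et al., 2018), using
$$2\max(g,h)=g+h+|g-h|,\qquad 4gh=(g+h)^2-(g-h)^2.$$

Start with the symmetric convex hull of the coordinate functions and the constant $B$. Massart's lemma bounds its complexity by $CB\sqrt{\ln(2d)/n}$. Coordinates that are constant on the sample add nothing to this hull. When $s=1$, each layer requires $\mathcal O(1)$ applications of (1). Thus all clean preactivations and outputs lie in one symmetric class of complexity at most
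$$C^LB\sqrt{\ln(2d)/n}.\tag{2}$$

### 2.3 Main Challenge for Certificates

**Challenge (I).** The definition of $\mathrm{Lift}$ maximizes over unboundedly many perturbation coordinates. To use (1), we must express it through boundedly many rounds of averaging and scalar operations.

**Challenge (II).** The lower bound must cover arbitrary certificates and start from an arbitrary gap between $\mathrm{Adv}$ and $\mathrm{Lift}$. To keep the norm bounded, our construction uses a constant fraction of its subnetworks at every data point. It cannot devote a separate subnetwork to each point.

## 3 Rademacher Complexity of the Lifted Relaxation

### 3.1 Structure of the Lifted Relaxation

Let $G$ be a finite group. A clone with replicas indexed by $G$ has *symmetric value at least $a$* if there is a map $\Delta$ from $G$ to the perturbation box with the following property. For every $\phi\in G$, perturbing input replica $\gamma$ by $\Delta(\gamma\phi)$ gives output at least $a$.

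For $f(x)=b_o+\sum_u a_u\sigma(\langle w_u,x\rangle+b_u)$, the optimal single-neuron relaxation (Anderson et al., 2020; Tjandraatmadja et al., 2020) replaces each summand by its concave envelope on the box:
$$\mathrm{LP}(f,x)=b_o+\max_{\|\delta\|_\infty\le\varepsilon}\ \sum_u\ \max_{Z:\ \|Z\|_\infty\le\varepsilon,\ \mathbb EZ=\delta}\mathbb E\,a_u\sigma(\langle w_u,x+Z\rangle+b_u).\tag{3}$$

**Lemma 4 (Symmetric Clones).** *Let $\eta>0$.*

*(i) For some symmetric group $G=S_q$, there is a clone of symmetric value at least $\mathrm{Lift}(f,x)-\eta$.*

*(ii) If $L=2$, then $\mathrm{Lift}=\mathrm{LP}$, and the conclusion of (i) holds for $G=\mathbb Z_p$ whenever $p$ is sufficiently large.*

*Proof.* (i) Take a clone with $q$ replicas per unit and an attack $\delta^*(1),\dots,\delta^*(q)$ of value at least $\mathrm{Lift}-\eta$. By Birkhoff's theorem, $P_{uv}(a,b)=\Pr[\pi_{uv}(a)=b]$ for a random permutation $\pi_{uv}$. Define a new clone by $P'_{uv}(\gamma,\gamma')=\Pr[\pi_{uv}\gamma=\gamma']$, and put $\Delta(\gamma)=\delta^*(\gamma(1))$.

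Under the attack $\Delta(\gamma\phi)$, induction on layers shows that replica $\gamma$ of each unit takes the old value of replica $\gamma(\phi(1))$. The output averages uniformly, so it is unchanged.

(ii) In any clone, a uniformly chosen replica of $u$ sees a random perturbation $Z$ in the box. By balance, $\mathbb EZ$ is the same for all $u$. Hence $\mathrm{Lift}\le\mathrm{LP}$.

For the converse, let $\delta$ attain (3), and first index replicas by $\zeta\in\mathbb R/\mathbb Z$. Let $\Delta_v(\zeta)$ equal $\varepsilon$ on the arc centered at zero of length $(1+\delta_v/\varepsilon)/2$, and $-\varepsilon$ elsewhere. Its mean is $\delta_v$.

If $a_u\le0$, every replica of $u$ reads the uniform average of the input replicas. By Jensen's inequality, this attains the inner maximum in (3).

If $a_u>0$, replica $\zeta$ reads coordinate $v$ at $\zeta$ when $w_{uv}\ge0$, and at $\zeta+1/2$ otherwise. Call the resulting vector $Z^*(\zeta)$. Each $w_{uv}Z_v^*$ equals $|w_{uv}|\varepsilon$ on an arc centered at zero and $-|w_{uv}|\varepsilon$ elsewhere. For any admissible $Z$, any event $E$, and the centered arc $E^*$ of the same probability,
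$$\mathbb E[\mathbf 1_E\,w_{uv}Z_v]\le\int_{E^*}w_{uv}Z_v^*(\zeta)\,d\zeta.$$
To see this, add $|w_{uv}|\varepsilon$ to both variables. They then lie in $[0,2|w_{uv}|\varepsilon]$ and have a common mean. The right side attains the smaller of that mean and $2|w_{uv}|\varepsilon\Pr(E)$, and each of these bounds the left side.

Take $E$ to be the event that the preactivation is positive, and sum over $v$. This shows that $Z^*$ attains the inner maximum in (3).

Finally, restrict $\zeta$ to multiples of $1/p$ and replace $1/2$ by $\lfloor p/2\rfloor/p$. All functions involved are step functions, so the output tends to $\mathrm{LP}$ as $p\to\infty$. The wiring is circulant, so rotating the attack preserves the output. ∎

### 3.2 Steps Toward a Matching Bound

Assume for now that $s=1$.

**Step (I): A Linear Program.** For hidden $u$, let $c_u(x)$ be its clean preactivation divided by $\varepsilon$ and clipped to $[-1,1]$. For $|a|\le1$, put $\sigma_u(a)=\sigma(c_u+a)-\sigma(c_u)$. Clipping does not change this function. For input units put $\sigma_u(a)=a$.

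In an attacked clone, write $\varepsilon Y_{u'}$ for the change in the preactivation, or input value, of replica $u'$. Then $|Y_{u'}|\le1$, and for non-input units
$$Y_{u'}=\sum_v w_{uv}\sum_{v'}P_{uv}(u',v')\,\sigma_v(Y_{v'}).\tag{4}$$
Thus $\mathrm{Lift}(f,x)=f(x)+\varepsilon Y^*$, where $Y^*$ is the supremum of $Y_o$.

Define path weights by $\pi_o=1$ and $\pi_v=\sum_u\pi_u|w_{uv}|$. Their sum over any layer is at most one. Let $I=\{-1,-1+1/N,\dots,1\}$. The variables of the program are a distribution $\mu_v$ on $I$ for each non-output unit, and a coupling $\nu_{uv}$ of $\mu_u$ and $\mu_v$ for each edge into a hidden unit. Set
$$r_u=\sum_{a\in I}\Big|a\mu_u(a)-\sum_v w_{uv}\sum_{b\in I}\nu_{uv}(a,b)\sigma_v(b)\Big|,$$
$$J=\sum_v w_{ov}\sum_{b\in I}\mu_v(b)\sigma_v(b)-\sum_{u\ \mathrm{hidden}}\pi_ur_u.$$

**Lemma 5.** $Y^*-L/N\le\max J\le Y^*$.

**Step (II): A Game with Bounded Coefficients.** Let $\mathcal M$ be a symmetric class of $[-1,1]$-valued functions containing all constants in that range. A *normalized game over $\mathcal M$* has payoff
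$$\Psi_x(y,\lambda)=\sum_{i,j}\kappa_{ij}\,g_{ij}(x)\,y_i\lambda_j,\qquad \kappa_{ij}\ge0,\quad\sum_{i,j}\kappa_{ij}\le1,\quad g_{ij}\in\mathcal M.$$
Each variable ranges over a fixed closed subinterval of $[-1,1]$. Its value is $\mathrm{val}(x)=\max_y\min_\lambda\Psi_x(y,\lambda)$.

**Lemma 6.** *Let $\mathcal M$ contain the functions $x\mapsto\pm\sigma_v(b)$. There are a number $Z=\mathcal O(LN^2)$ and a normalized game over $\mathcal M$ with $\max J=Z\,\mathrm{val}(x)$ for every $x$.*

**Step (III): Solving the Game in Few Rounds.**

**Lemma 7.** *For every normalized game and integer $T\ge1$ there is a function $U_T$ with $\mathrm{val}\le U_T\le\mathrm{val}+1/T$. It belongs to the class obtained from $\mathcal M$ by $CT$ applications of $\mathcal A\mapsto\mathcal A^+$, and is computed in $\mathcal O(T)$ passes over the coefficients.*

### 3.3 Proof of Lemma 5

Given an attacked clone, round every $Y_{v'}$ to the nearest point of $I$. Let $\mu_v$ be the distribution of the rounded values. Let $\nu_{uv}$ be their joint distribution when $u'$ is uniform and $v'\sim P_{uv}(u',\cdot)$. Balance makes this a coupling.

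Rounding changes each side of (4) by at most $1/(2N)$, so $r_u\le1/N$. It changes the output term by at most $1/(2N)$. Hence $J\ge Y_o-L/N$.

For the other inequality, it suffices by continuity to consider rational feasible points. Choose $q$ so that all $q\mu_v(b)$ are integers. Give $v$ exactly $q\mu_v(b)$ replicas with *tag* $b$. For replicas with tags $a$ and $b$, set
$$P_{uv}(u',v')=\frac{\nu_{uv}(a,b)}{q\,\mu_u(a)\mu_v(b)}.$$
These matrices are doubly stochastic. Perturb each input replica by $\varepsilon$ times its tag.

Let $e_v$ be the mean absolute difference between $Y_{v'}$ and its tag. It vanishes on inputs, and (4) gives $e_u\le r_u+\sum_v|w_{uv}|e_v$. Unrolling this recursion gives $\sum_v|w_{ov}|e_v\le\sum_u\pi_ur_u$. Therefore $Y_o\ge J$. ∎

### 3.4 Proof of Lemma 6

Allow the entries of $\mu,\nu$ to vary freely in $[0,1]$. Put $e_v=|1-\sum_b\mu_v(b)|$. Let $e_{uv}$ be the sum of the $\ell_1$ distances between the two marginals of $\nu_{uv}$ and $\mu_u,\mu_v$. We repair such a point using the rounding procedure of Altschuler et al. (2017).

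Normalize each $\mu_v$, choosing any distribution if it is zero. This moves it by $e_v$ in $\ell_1$. The marginal error of $\nu_{uv}$ is now at most $e=e_{uv}+e_u+e_v$. Scale down its overfull rows, then its overfull columns. This removes mass at most $e$ and leaves a total deficit of at most $2e$. Fill that deficit with a multiple of the outer product of the row and column deficits. The result is a coupling within $\ell_1$ distance $3e$ of $\nu_{uv}$.

Since $\sum_v|w_{uv}|\le1$ and $\sum_u\pi_u|w_{uv}|=\pi_v$, the repair changes $J$ by at most
$$\mathrm{Pen}=8\sum_v\pi_ve_v+3\sum_{u,v}\pi_u|w_{uv}|e_{uv}.$$
So the constrained maximum of $J$ equals the maximum of $J-\mathrm{Pen}$ over the box.

Write each term $-|t|$ as $\min_{\lambda\in[-1,1]}\lambda t$, and give each player one additional variable fixed to $1$. The payoff is now bilinear. Each coefficient is a nonnegative weight times a member of $\mathcal M$. These weights sum to $\mathcal O(N^2)$ per layer, and dividing by $Z$ normalizes them. ∎

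### 3.5 Proof of Lemma 7

Put $\alpha_i=\sum_j\kappa_{ij}$ and $\beta_j=\sum_i\kappa_{ij}$, discarding variables of weight zero. On pairs $z=(y,\lambda)$, use the Euclidean norm $\|z\|^2=\sum_i\alpha_iy_i^2+\sum_j\beta_j\lambda_j^2$. Define
$$F(z)=\Big(\Big(-\sum_j\frac{\kappa_{ij}}{\alpha_i}g_{ij}\lambda_j\Big)_i,\ \Big(\sum_i\frac{\kappa_{ij}}{\beta_j}g_{ij}y_i\Big)_j\Big).$$
Jensen's inequality shows that $F$ is $1$-Lipschitz. Projection $\Pi$ onto the box is coordinatewise clipping. Starting at its midpoint, run the extragradient iteration (see Nemirovski, 2004):
$$\hat z_t=\Pi(z_t-F(z_t)),\qquad z_{t+1}=\Pi(z_t-F(\hat z_t)).$$
For every feasible $z$, the two projections and the Lipschitz property give
$$\begin{aligned}
2\langle F(\hat z_t),z_{t+1}-z\rangle&\le\|z-z_t\|^2-\|z-z_{t+1}\|^2-\|z_{t+1}-z_t\|^2,\\
2\langle F(z_t),\hat z_t-z_{t+1}\rangle&\le\|z_{t+1}-z_t\|^2-\|z_{t+1}-\hat z_t\|^2-\|\hat z_t-z_t\|^2,\\
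2\langle F(\hat z_t)-F(z_t),\hat z_t-z_{t+1}\rangle&\le\|\hat z_t-z_t\|^2+\|z_{t+1}-\hat z_t\|^2.
\end{aligned}$$
The left sides sum to $2[\Psi_x(y,\hat\lambda_t)-\Psi_x(\hat y_t,\lambda)]$. Sum over $t<T$ and use $\|z-z_0\|^2\le2$. The average $(\bar y,\bar\lambda)$ of the $\hat z_t$ satisfies
$$\max_y\Psi_x(y,\bar\lambda)-\min_\lambda\Psi_x(\bar y,\lambda)\le1/T.$$
Thus $U_T=\max_y\Psi_x(y,\bar\lambda)$ has the required accuracy.

As functions of $x$, the coordinates of each iterate arise from the previous ones by a bounded number of rounds of bounded products, convex combinations, sums and clipping. Each iteration therefore costs $\mathcal O(1)$ applications of $\mathcal A\mapsto\mathcal A^+$, regardless of the number of variables. The final maximization separates over the $y_i$, and is a sum of maxima over two endpoints with weights $\alpha_i$. It costs $\mathcal O(1)$ more applications. ∎

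### 3.6 Proof of Theorem 2

Let $s_f$ be the maximum of $1$ and the row norms of $f$. Dividing layer $l$ by $s_f^l$ gives a network $\hat f=f/s_f^L$ in $\mathcal F(1,B)$. Apply the three lemmas to $\hat f$ with
$$\eta'=\min\{1,\eta/(\varepsilon s_f^L)\},\qquad N=\lceil2L/\eta'\rceil,\qquad T=\lceil2Z/\eta'\rceil,$$
and define
$$\mathsf C_\eta(f,x)=f(x)+\varepsilon s_f^L\big(ZU_T(x)+L/N\big).$$
Then $\mathrm{Lift}\le\mathsf C_\eta\le\mathrm{Lift}+\eta$. On $\mathcal F(s,B)$ we have $N=\mathcal O(\Lambda)$ and $Z,T=\mathcal O(\Lambda^3)$. The running time is $\mathcal O(TN^2)$ per weight.

Let $\mathcal M$ consist of the constants in $[-1,1]$ and the functions $\pm\sigma_v(b)$, over all normalized networks and all $|b|\le1$. By (1), (2) and $B\ge\varepsilon$,
$$\mathcal R(\mathcal M)\le C^L(B/\varepsilon)\sqrt{\ln(2d)/n}.$$
Lemma 7 and (1) place all the functions $U_T$ in a symmetric convex class of complexity $e^{\mathcal O(\Lambda^3)}\mathcal R(\mathcal M)$. Convexity lets us replace the network-dependent scalar factors by their maxima. Adding the contribution (2) of the clean output and the constant term proves the bound. ∎

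## 4 Rademacher Complexity of Tighter Certificates

### 4.1 Switches

A *gate* is a subset of $[n]$. Norms of functions below are $L_2$ norms under the uniform probability measure.

**Definition 3 (Switch).** A *$(G,\lambda)$-switch with overhead $Q$* consists of a finite set $\Omega$ and a collection $\mathcal G$ of gates, together with the following data for each $A\subseteq[n]$. There is a list $(\Gamma_t)_{t\in\mathcal T}$ of gates from $\mathcal G$ such that every set $\mathcal T_i=\{t:i\in\Gamma_t\}$ has size $|\mathcal T|/Q$. There are also doubly stochastic matrices $M_t$ on $\Omega\times G$ such that:

- **(S1)** $M_t$ maps functions of $\omega$ alone to functions of $\omega$ alone.
- **(S2)** For $i\in A$, there is $\phi_i:\Omega\to G$ such that every $M_t$ with $t\in\mathcal T_i$ fixes all functions of $\gamma\phi_i(\omega)$.
- **(S3)** For $i\notin A$, we have $\mathbb E_{t\in\mathcal T_i}\|M_t\psi\|^2\le\lambda$ whenever $|\psi|\le1$ and $\sum_\gamma\psi(\omega,\gamma)=0$ for every $\omega$.

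The *size* of the switch is $|\mathcal G|+\max_A|\mathcal T||\Omega||G|$.

**Lemma 8 (Switches for Every Group).** *Fix $G$ and $\lambda\in(0,1)$. For infinitely many $n$, there is a $(G,\lambda)$-switch of size $\exp(\mathcal O(n/\ln n))$. For every $n\ge2$, there is one with $|\mathcal G|=\mathcal O(\ln n)$. The overheads depend only on $\lambda$.*

**Lemma 9 (Small Switches for Cyclic Groups).** *Fix $\lambda\in(0,1)$. For all large $k$, $n=2^k$ and every prime $k<p\le2k$, there is a $(\mathbb Z_p,\lambda)$-switch of size $\exp(\mathcal O(k^C))$. Its overhead depends only on $\lambda$.*

Lemma 9 is proved in Appendix A.

### 4.2 Proof of Theorem 3

Let $f$ have input dimension $d_0$ and row norms at most $s_0\ge1$. Choose $\kappa\in(0,\eta]$ and $\lambda\in(0,1)$ with
$$\kappa\varepsilon s_0^{L-1}\le\eta/2,\qquad 2\varepsilon d_0s_0^L\sqrt\lambda\le\eta/2.$$
Take a clone $h$ of symmetric value at least $\mathrm{Lift}(f,x)-\eta/2$, with attack $\Delta$, and a switch for its group $G$. For (a) and (b), use Lemmas 4(i) and 8. For (c), use Lemmas 4(ii) and 9.

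**The Sample.** The input has a vector $z(\omega,\gamma)\in\mathbb R^{d_0}$ for each $(\omega,\gamma)$, and a coordinate $z_\Gamma$ for each $\Gamma\in\mathcal G$. At $x_i$, every $z(\omega,\gamma)$ equals $x$. The coordinate $z_\Gamma$ equals $0$ if $i\in\Gamma$ and $-B$ otherwise. These points do not depend on $A$.

**The Networks.** For each $(t,\omega)$, form a block $h_{t,\omega}$ by feeding $((M_tz)(\omega,\gamma))_{\gamma\in G}$ to $h$ and adding $\kappa z_{\Gamma_t}$ to every first-layer preactivation. The linear map $M_t$ is absorbed into that layer. Let $f_0$ be the output of $f$ when its first hidden layer is set to zero. Define
$$g_A=\frac{Q}{|\mathcal T||\Omega|}\sum_{t,\omega}h_{t,\omega}-(Q-1)f_0.$$
Its row norms are at most $s=Qs_0+\kappa$. Choose $B\ge\varepsilon$ to bound $\|x\|_\infty$ and all biases, and so that $\kappa(B-\varepsilon)$ exceeds every first-layer preactivation of $f$ on the attack box. Neither $s$ nor $B$ depends on $n$.

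At $x_i$, blocks with $t\notin\mathcal T_i$ are idle and output $f_0$. Throughout the attack box, $g_A$ is therefore the average of the blocks indexed by $\mathcal T_i\times\Omega$. Freezing the other blocks and the gate coordinates leaves a clone. Its input wiring is balanced because $h$ is a clone and each $M_t$ is doubly stochastic. Its hidden wiring is block diagonal. Hence $(g_A,x_i)$ is an $\eta$-copy.

**Points in $A$.** Use the attack $\delta(\omega,\gamma)=\Delta(\gamma\phi_i(\omega))$ and leave the gates unperturbed. By (S2), $M_t\delta=\delta$ for $t\in\mathcal T_i$. Each active block sees a translate of $\Delta$, and so outputs at least $\mathrm{Lift}(f,x)-\eta/2$.

**Points outside $A$.** Consider any attack. Its gate coordinates change the output by at most $\eta/2$. Write the rest as $\bar\delta(\omega)+\psi(\omega,\gamma)$, where $\bar\delta$ is the average over $\gamma$.

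By (S1), $(M_t\bar\delta)(\omega,\gamma)$ is independent of $\gamma$, and it lies in the perturbation box. Under $\bar\delta$ alone, each active block therefore outputs at most $\mathrm{Adv}(f,x)$. Every coordinate $\psi_v$ is bounded by $2\varepsilon$. The average Lipschitz property and (S3) bound the effect of $\psi$ by
$$s_0^L\sum_{v=1}^{d_0}\mathbb E_{t\in\mathcal T_i}\|M_t\psi_v\|\le2\varepsilon d_0s_0^L\sqrt\lambda\le\eta/2.$$

Finally, $d$ and $m$ are at most a constant times the size of the switch, and only the $|\mathcal G|$ gate coordinates vary on the sample. This gives (a), (b) and (c). ∎

### 4.3 Proof of Lemma 8

Suppose $[n]$ is partitioned into at most $N$ nonempty cells, and that $A$ and all listed gates are unions of cells. Suppose also that each point lies in a $1/Q$ fraction of the list, and
$$\Pr_{t\in\mathcal T_i}[i'\in\Gamma_t]\le\lambda\quad\text{whenever }i,i'\text{ lie in different cells}.\tag{5}$$

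Put $\Omega=G^N$. Identify $\Omega\times G$ with $G^{N+1}$ through $y_0=\gamma$ and $y_c=\gamma\omega_c$. Let $M_t$ keep $y_c$ for the cells $c\subseteq A\cap\Gamma_t$, and resample all other coordinates uniformly.

This operator is doubly stochastic and commutes with simultaneous left multiplication, which gives (S1). For (S2), take $\phi_i(\omega)=\omega_c$, where $c$ is the cell of $i$.

For (S3), use the orthogonal Efron–Stein decomposition $\psi=\sum_{S\ne\emptyset}\psi_S$ on $G^{N+1}$ (O'Donnell, 2014, Chapter 8). The operator $M_t$ fixes $\psi_S$ if it keeps every coordinate of $S$, and annihilates it otherwise. For $i\notin A$, (5) shows that any given coordinate is kept with probability at most $\lambda$. Thus $\mathbb E_{t\in\mathcal T_i}\|M_t\psi\|^2\le\lambda\|\psi\|^2$.

It remains to choose cells and gates.

**Small Size.** Let $N=k2^k$ and arrange $n=Nk$ points in $N$ rows and $k$ columns. Give row $r$ the pattern $\alpha_r=\{j:(r,j)\in A\}$. A cell consists of the points with a given pattern and column. Put $q=\lceil1/\lambda\rceil$. For every pair of maps $H_1:2^{[k]}\to[q]$ and $H_2:[k]\to[q]$, list the gate
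$$\{(r,j):H_1(\alpha_r)=H_2(j)=1\}.$$
Then $Q=q^2$ and (5) holds. Every gate is a rectangle, so a collection of at most $2^{N+k}$ gates serves all $A$. The logarithm of the size is $\mathcal O(N)=\mathcal O(n/\ln n)$.

**Few Gates.** Use singleton cells, $Q=\lceil2/\lambda\rceil$ and $D=\lceil4\lambda^{-2}\ln n\rceil$. Hoeffding's inequality and a union bound give words $c(1),\dots,c(n)\in[Q]^D$ that pairwise agree in at most $\lambda D$ positions. The $QD$ gates $\{i:c(i)_t=a\}$ satisfy the requirements. ∎

## 5 Adversarially Robust Generalization

**Proof of Theorem 1.** Suppose $\overline{\mathsf C}(f,x)<\mathrm{Lift}(f,x)$. For sufficiently small $\eta$, we have $\mathsf C\le\mathrm{Lift}(f,x)-2\eta$ on all faithful $\eta$-copies. Apply Theorem 3 and choose $A=\{i:\xi_i=1\}$. Points outside $A$ give faithful copies. At points of $A$, we have $\mathsf C\ge\mathrm{Adv}\ge\mathrm{Lift}(f,x)-\eta$. Consequently,
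$$\mathcal R_{\mathcal S}(\mathsf C)\ge\eta/2.\tag{6}$$
Under (a), every matching bound tends to zero, so $\mathsf C$ is not matching. Under (c), every bound $K\ln^K(2dmn)/\sqrt n$ also tends to zero.

For the converse, a clone of a clone is again a clone once replica counts have been equalized. Now consider any clone of an $\eta'$-copy of $(f,x)$. Replicas of idle units remain constant. Replicas of the frozen coordinates change the output by at most $\eta'\varepsilon s_0^{L-1}$. The copy therefore has lifted value at most $\mathrm{Lift}(f,x)+\eta'\varepsilon s_0^{L-1}$. Letting $\eta'\to0$ gives $\overline{\mathsf C_\eta}\le\mathrm{Lift}+\eta$ for the matching certificate of Theorem 2. Lemma 4(ii) identifies the threshold for $L=2$. ∎

**Margin Bounds.** Split the sample by label and apply the usual ramp-loss bound (Mohri et al., 2018) to Theorem 2. For fixed $\rho>0$, with probability at least $1-\tau$, every $f\in\mathcal F(s,B)$ satisfies
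$$\Pr[\mathrm{Adv}(-yf,x)\ge0]\le\frac1n\sum_i\mathbf 1[\mathsf C_\eta(-y_if,x_i)>-\rho]+\frac{e^{\mathcal O(\Lambda^3)}Bs^L}{\rho}\sqrt{\frac{\ln(2d)}n}+3\sqrt{\frac{\ln(2/\tau)}{2n}}.$$

**Robust Overfitting below the Threshold.** Suppose $\overline{\mathsf C}(f,x)<0<\mathrm{Lift}(f,x)$. Take the uniform distribution on the points of Theorem 3, with $\eta$ small and all labels $-1$. Given any training set of size at most $n/2$, let $A$ be the unseen points. Then $g_A$ has zero clean test error, is certified by $\mathsf C$ at every training point, and has robust test error at least $1/2$. Hence (6) reflects a failure of uniform convergence itself.

### 5.1 Comparison with Existing Bounds

Let $H$ be a Hadamard matrix of order $k=128$, and put $f(z)=k^{-2}\sum_u\sigma((Hz)_u)$. Cauchy–Schwarz gives $\mathrm{Adv}(f,0)\le\varepsilon/\sqrt k$. Taking $\delta=0$ in (3) gives $\mathrm{Lift}(f,0)\ge\varepsilon/2$.

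**The Exact Loss.** Since $\overline{\mathrm{Adv}}=\mathrm{Adv}$, this example shows that ARC has no polylogarithmic bound under per-neuron norm constraints. The size dependence in the $(1,\infty)$-norm bound of Xiao et al. (2026) therefore cannot be reduced to logarithms. This is consistent with Xiao et al. (2024), because cloning increases entrywise $\ell_1$ norms.

**Semidefinite Certificates.** For a one-hidden-layer network $g$, let $M$ have rows $a_uw_u^\top$. Grothendieck's inequality gives a semidefinite program with $\|M\|_{\infty\to1}\le\mathrm{SDP}(M)\le2\|M\|_{\infty\to1}$ (Alon and Naor, 2006). The certificate $g(x)+\varepsilon\,\mathrm{SDP}(M)$ is matching, because its second term is bounded and independent of $x$. The surrogate studied by Yin et al. (2019) also has an input-independent correction.

Now delete the rows of idle neurons before solving the program. The result $\mathsf C$ is still a certificate. On any copy $(g,x')$ of the Hadamard example, $g(x')=0$ and the remaining rows satisfy $\|M\delta\|_1=g(x'+\delta)+g(x'-\delta)$. Thus
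$$\overline{\mathsf C}(f,0)\le4\,\mathrm{Adv}(f,0)<\varepsilon/2\le\mathrm{Lift}(f,0).$$
This preprocessing step rules out every polylogarithmic bound. In particular, the obstruction applies to efficiently computable certificates.

## 6 Related Work

**Certified Robustness.** Salman et al. (2019) identified the convex relaxation barrier for the triangle relaxation. Anderson et al. (2020) and Tjandraatmadja et al. (2020) described the stronger relaxation (3). Verifiers that couple neurons or tighten intermediate bounds can beat $\mathrm{Lift}$ on a particular network. By Theorem 1, either that advantage disappears on faithful copies or the verifier is not matching. Jovanović et al. (2022) study optimization obstacles to training with tighter relaxations.

**Robust Generalization.** Our lower bounds concern guarantees that hold uniformly over a class. They do not constrain every learning algorithm. For VC classes, aggregation achieves robust learning at standard rates (Montasser, 2026; Hanneke and Shaeiri, 2026).

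**Optimality of Relaxations.** The closest precedent for Theorem 1 is Yoshida (2011), who showed that the basic linear program is optimal among constant-time algorithms for bounded-degree constraint satisfaction. That work follows Raghavendra's (2008) conversion of integrality gaps into hardness. Our certificates can read the whole network and use unlimited time, so neither query nor computational lower bounds apply. Describing linear programs by graph covers goes back to Vontobel and Koetter (2005). Function-preserving widening appears in Chen et al. (2016).

**Techniques.** Chen et al. (2020) analyze the Rademacher complexity of unrolled algorithms. Lemma 8 adapts the long code of Bellare et al. (1998). Appendix A uses the amortized branching programs of Potechin (2017), a variant of the polynomial identity of Cook and Mertz (2024), and the codes of Sipser and Spielman (1996). Tensor products are also used to amplify Hamiltonian gaps (Bergamaschi et al., 2025).

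## 7 Conclusion

For $\ell_\infty$ attacks and per-neuron norm constraints, the lifted relaxation is the exact limit of stable tightness for certificates with matching bounds. With one hidden layer, that limit is the single-neuron convex relaxation.

Three quantitative questions remain. We have not optimized the exponential constant in Theorem 2. The networks in Theorem 3(c) have quasipolynomial size, and we do not know whether polynomial size suffices. For $L\ge3$, we have not shown that the threshold stays the same when extra logarithmic factors are allowed. A version of Lemma 9 for symmetric groups would prove this.

## References

- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.
- R. Anderson, J. Huchette, W. Ma, C. Tjandraatmadja, and J. P. Vielma. Strong mixed-integer programming formulations for trained neural networks. *Math. Program.*, 2020.
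- P. Awasthi, N. Frank, and M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. *ICML*, 2020.
- P. Bartlett. The sample complexity of pattern classification with neural networks. *IEEE Trans. Inf. Theory*, 1998.
- M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability. *SIAM J. Comput.*, 1998.
- T. Bergamaschi, T. Metger, T. Vidick, and T. Zhang. Derandomised tensor product gap amplification for quantum Hamiltonians. Preprint, 2025.
- T. Chen, I. Goodfellow, and J. Shlens. Net2Net: Accelerating learning via knowledge transfer. *ICLR*, 2016.
- X. Chen, Y. Zhang, C. Reisinger, and L. Song. Understanding deep architectures with reasoning layer. *NeurIPS*, 2020.
- J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. *STOC*, 2024.
- N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
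- S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- N. Jovanović, M. Balunović, M. Baader, and M. Vechev. On the paradox of certified training. *TMLR*, 2022.
- J. Khim and P.-L. Loh. Adversarial risk bounds via function transformation. arXiv:1810.09519, 2018.
- M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2018.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- W. Mustafa, Y. Lei, and M. Kloft. On the generalization analysis of adversarial learning. *ICML*, 2022.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
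- A. Potechin. A note on amortized branching program complexity. *CCC*, 2017.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.
- M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
- C. Tjandraatmadja, R. Anderson, J. Huchette, W. Ma, K. Patel, and J. P. Vielma. The convex relaxation barrier, revisited. *NeurIPS*, 2020.
- P. Vontobel and R. Koetter. Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. Preprint, 2005.
- J. Xiao, Y. Fan, R. Sun, and Z.-Q. Luo. Adversarial Rademacher complexity of deep neural networks. *JMLR*, 2026. arXiv:2211.14966.
- J. Xiao, R. Sun, Q. Long, and W. J. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.
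- D. Yin, K. Ramchandran, and P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.
- Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. *STOC*, 2011.

## Appendix A. Proof of Lemma 9

Identify $[n]$ with $\{0,1\}^k$ and fix $A$. We use graphs whose oriented edges carry *voltages* in $\mathbb F_p$. Reversing an edge negates its voltage, and voltages add along walks.

### A.1 Step (I): Encoding Membership by Cycles

The indicator of the complement of $A$ has a multilinear representation of degree at most $k\le p-1$. Homogenize it to a form $F$ of degree $p-1$ on $\mathbb F_p^{k+1}$, so that $F(1,j)=\mathbf 1[j\notin A]$. The sum $\sum_{r\in\mathbb F_p}r^a$ is zero for $0\le a<p-1$ and is $-1$ for $a=p-1$. Hence, for every $\tau$,
$$\sum_{r\in\mathbb F_p}F\big(\tau+r(1,j)\big)=-\mathbf 1[j\notin A].\tag{7}$$

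Consider a cyclic program of length $T=p(k+1)$ that repeats the following round $p$ times:

1. Add $1$ to $\tau_0$, with voltage equal to $F(\tau)$ before the update.
2. For $a=1,\dots,k$, add $j_a$ to $\tau_a$, with voltage zero.

Its *program vertices* are the pairs in $\mathbb Z_T\times\mathbb F_p^{k+1}$. An instruction of the first kind gives a *free* edge. An instruction of the second kind gives two edges, conditional on $j_a=0$ and $j_a=1$.

For each $j$, the enabled edges partition the program vertices into cycles of length $T$. By (7), every cycle has voltage $-\mathbf 1[j\notin A]$.

### A.2 Step (II): Tolerating Missing Gates

We use the following standard consequence of the expansion of random regular graphs (Sipser and Spielman, 1996). There are absolute constants $d_*$ and $\theta\in(0,1)$ such that, for all large $k$, some bipartite graph has these properties:

- It has $D=2k$ left vertices of degree $d_*$ and $k$ right vertices of degree $2d_*$.
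- Every set $E$ of at most $\theta D$ left vertices has at least $3d_*|E|/4$ neighbors.

View the right vertices as parity checks. They define a binary code of dimension at least $k$. Choose an encoding $c:\{0,1\}^k\to\{0,1\}^D$ into this code such that each $j_a$ appears in a fixed position of $c(j)$.

Introduce Boolean variables $(t,b)$ for $t\in[D]$ and $b\in\{0,1\}$. Given $j$ and $J\subseteq[D]$, declare exactly the variables $(t,c(j)_t)$ with $t\in J$ to be true. Call $J$ *large* if $|J|\ge(1-\theta)D$.

**Claim.** For each $a,b$ there is a monotone formula of size $k^{\mathcal O(1)}$ which, for every $j$ and every large $J$, is true exactly when $j_a=b$.

*Proof.* Let $\Phi^0_{t,b}$ be the variable $(t,b)$, and define
$$\Phi^{r+1}_{t,b}=\Phi^r_{t,b}\ \vee\ \bigvee_{\text{checks containing }t}\ \bigvee_{\beta}\ \bigwedge_{t'}\Phi^r_{t',\beta_{t'}}.$$
Here $t'$ ranges over the other positions of the check, and $\beta$ over their assignments of parity $b$. By induction, $\Phi^r_{t,b}$ can be true only if $b=c(j)_t$.

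Let $E$ be the set of positions not yet determined. Expansion gives at least $d_*|E|/2$ checks with exactly one neighbor in $E$. So at least half of $E$ is determined in the next round. All positions are determined after $\mathcal O(\ln k)$ rounds, and each round multiplies formula size by a constant. ∎

Realize each formula as a two-terminal graph, using series composition for AND and parallel composition for OR. Its edges are labeled by variables and have voltage zero. Replace each conditional program edge by a fresh copy of the corresponding graph.

Let $W$ be the resulting vertex set. It does not depend on $A$, and $\ln|W|=\mathcal O(k\ln k)$. Let $\mathcal H_{j,J}$ be the subgraph of free edges and edges with true labels.

For large $J$, a replacement graph connects its terminals exactly when the original edge is enabled. Thus any component containing a program vertex contains the program vertices of exactly one cycle. Call these components *main*. For some $Z=k^{\mathcal O(1)}$, the following hold.

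1. Each main component has at most $Z$ vertices. Together they cover at least a $1/Z$ fraction of $W$.
2. If $j\notin A$, each vertex of a main component lies on a closed walk of length at most $3Z$ and voltage $-1$.
3. If $j\in A$, there is $\varphi_j:W\to\mathbb F_p$ such that every edge $w\to w'$ of $\mathcal H_{j,[D]}$ has voltage $\varphi_j(w)-\varphi_j(w')$.

For property 2, walk to the cycle, traverse it, and return. For property 3, define $\varphi_j$ along each zero-voltage program cycle. Extend it as a constant on each connected piece of a replacement graph.

### A.3 Step (III): Amplifying by Tensor Products

For a variable $\ell=(t,b)$, form a graph on $W\times\mathbb F_p$. Join $(w,\gamma)$ to $(w',\gamma+a)$ whenever $w\to w'$ has voltage $a$ and is free or labeled $\ell$. Let $K_\ell$ average over the components of this graph. It is an orthogonal projection and commutes with shifts of $\gamma$.

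For an additive character $\chi$ of $\mathbb F_p$, it acts on functions $\psi(w)\chi(\gamma)$ through an orthogonal projection $K_\ell^\chi$ on $\mathbb C^W$. Functions in the range of $K_\ell^\chi$ satisfy
$$\psi(w)=\chi(a)\psi(w')\tag{8}$$
on every such edge.

Set
$$H=\lceil2D/\theta\rceil,\qquad\beta=\frac1{3p^2Z^3H},\qquad N=\lceil ZH/\beta\rceil,\qquad\Omega=W^N.$$
Define a Markov operator $\mathbf K_\ell$ on $\Omega\times\mathbb F_p$. Independently for each coordinate $r$, take a $K_\ell$-step from $(w_r,0)$ to $(w'_r,\gamma_r)$. Replace $w_r$ by $w'_r$, and add $\sum_r\gamma_r$ to $\gamma$.

On the character $\chi$, this operator acts as $(K_\ell^\chi)^{\otimes N}$. It is therefore an orthogonal projection, and so is doubly stochastic. It also commutes with shifts of $\gamma$.

Fix $j\notin A$, and abbreviate the variable $(t,c(j)_t)$ to $t$. Call a sequence $t_1,\dots,t_H$ *good* if its set $J$ of entries is large. A uniformly random sequence fails to be good with probability at most
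$$2^D(1-\theta)^H\le e^{-\theta H/2}.$$

**One Coordinate.** Fix a good sequence and a nontrivial $\chi$. The operators $K^\chi_{t_h}$ are block diagonal with respect to the components of $\mathcal H_{j,J}$. Let $\psi_0$ be supported on a main component and have unit norm for counting measure, which we use in this paragraph. Put $\psi_h=K^\chi_{t_h}\psi_{h-1}$. Orthogonality gives
$$\beta':=1-\|\psi_H\|^2=\sum_{h=1}^H\|\psi_h-\psi_{h-1}\|^2,$$
so $\|\psi_h-\psi_0\|\le\sqrt{H\beta'}$. Every edge of $\mathcal H_{j,J}$ satisfies (8) for some $\psi_h$. Hence $\psi_0$ violates each such relation by at most $2\sqrt{H\beta'}$.

Choose $w$ with $|\psi_0(w)|\ge Z^{-1/2}$ and follow the closed walk from property 2. Since $|1-\chi(-1)|\ge4/p$,
$$\frac4{p\sqrt Z}\le6Z\sqrt{H\beta'}.$$
Thus $\beta'\ge\beta$. The product has squared operator norm at most $1-\beta$ on each main component, and at most one elsewhere.

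**All Coordinates.** Let $\psi$ be as in (S3), and return to probability norms. Write $\psi=\sum_{\chi\ne1}\psi_\chi(\omega)\chi(\gamma)$. Parseval's identity gives $\sum_\chi|\psi_\chi(\omega)|^2\le1$.

Let $R(\omega)$ count the coordinates of $\omega$ in main components. Decompose $\Omega$ according to which coordinates these are. On each part, the tensor product has squared norm at most $(1-\beta)^{R(\omega)}$. For a good sequence, property 1 then gives
$$\|\mathbf K_{t_H}\cdots\mathbf K_{t_1}\psi\|^2\le\mathbb E_\omega(1-\beta)^{R(\omega)}\le(1-\beta/Z)^N\le e^{-\theta H}.$$

**One Random Gate.** The operator $\overline{\mathbf K}=\mathbb E_t\mathbf K_t$ is a positive semidefinite contraction. Averaging over good and bad sequences gives $\langle\psi,\overline{\mathbf K}^H\psi\rangle\le2e^{-\theta H/2}$. Hölder's inequality for the spectral measure of $\psi$ yields
$$\mathbb E_t\|\mathbf K_t\psi\|^2=\langle\psi,\overline{\mathbf K}\psi\rangle\le2^{1/H}e^{-\theta/2}\|\psi\|^{2(1-1/H)}\le e^{-\theta/4}\|\psi\|^{2(1-1/H)}.\tag{9}$$

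### A.4 Step (IV): Completing the Switch

Each $\mathbf K_t$ preserves both conditions on $\psi$ in (S3). Put $a_r=\mathbb E\|\mathbf K_{t_r}\cdots\mathbf K_{t_1}\psi\|^2$, with independent uniform indices. By (9) and concavity, $a_{r+1}\le e^{-\theta/4}a_r^{1-1/H}$. Since $a_0\le1$,
$$a_r\le\exp\Big(-\frac\theta4\sum_{h<r}(1-1/H)^h\Big)\le e^{-\theta r/8}\qquad\text{for }r\le H/2.$$
Choose $r=\lceil8\ln(1/\lambda)/\theta\rceil$, which is at most $H/2$ for large $k$.

For each tuple of variables $\ell_a=(t_a,b_a)$, $a=1,\dots,r$, list the gate
$$\{j:c(j)_{t_a}=b_a\text{ for all }a\},$$
and assign it the doubly stochastic operator $\mathbf K_{\ell_r}\cdots\mathbf K_{\ell_1}$. Each $j$ belongs to $D^r$ of the $(2D)^r$ listed gates. The overhead is therefore $2^r$, which depends only on $\lambda$.

Commutation with shifts gives (S1). For $j\in A$, property 3 shows that the active operators conserve $\gamma+\sum_{a=1}^N\varphi_j(w_a)$, which gives (S2). The bound $a_r\le\lambda$ gives (S3). Finally, $\ln|\Omega|=N\ln|W|=k^{\mathcal O(1)}$ with an absolute exponent, so the size is $\exp(\mathcal O(k^C))$. ∎
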